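\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\WW}{\boldsymbol{\mathcal{W}}}
\newcommand{\Pfar}{P_{\rm far}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skp}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
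\DeclareMathOperator{\depth}{depth}

\title{$\HH$-matrix approximation of inverse BEM matrices:\\
a short proof for the hyper-singular operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the saddle point Galerkin matrix of the hyper-singular operator of the
Laplacian on the connected boundary of a Lipschitz polygon or polyhedron in $\R^d$,
$d\in\{2,3\}$, for quasiuniform meshes, fixed polynomial degree, and a locally
$L^2$-stable basis. Faustmann, Melenk, and Praetorius proved that its inverse can be
approximated by $\HH$-matrices of block rank $r$ at the rate $\exp(-br^{1/(d+1)})$.
We give a short proof of their theorem, based on one explicit test function and on the
trace and Poincar\'e inequalities. The proof yields the exponent $1/d$ and a smaller
prefactor. A determinant argument of Hauck, Ma, and Peterseim then raises the exponent
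to $1/(d-1)$.
\end{abstract}

\section{Introduction}

The boundary element method (BEM) leads to dense matrices. The $\HH$-matrix format
\cite{Hac99} compresses them by using low-rank matrices for the blocks that couple well
separated parts of the boundary, and it comes with an approximate inversion. This
inversion can only succeed if the exact inverse is close to an $\HH$-matrix of small
block rank. For the hyper-singular operator of the Laplacian, discretized with fixed
polynomial degree on quasiuniform meshes, this is the main theorem of Faustmann, Melenk,
and Praetorius \cite[Thm.~2.6]{FMP17}. The purpose of this note is to give a simpler
proof of it.

Results of this type originate with Bebendorf and Hackbusch \cite{BH03}, who treated
finite element matrices by combining the Caccioppoli and Poincar\'e inequalities on
nested domains; see also \cite{Boe10}. Fully discrete versions are given in \cite{FMP15}
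for finite elements and in \cite{FMP16} for the single-layer operator. The proof in
\cite{FMP17} works with the double-layer potential of the Galerkin solution and has
three stages. The first is a local $L^2$-estimate for the normal derivative of the
potential, which uses interior regularity and the boundedness of the hyper-singular
operator from $H^1$ to $L^2$ on a Lipschitz surface. The second is a Caccioppoli
inequality in a mesh-dependent norm. The third is a recursive construction of
approximation spaces from Scott--Zhang operators on a fitted volume mesh and from
projections onto spaces of piecewise harmonic functions. The later work \cite{FMP22} on
FEM-BEM couplings puts the third stage into an abstract form and continues to rely on
the first.

We keep the potential and the nested boxes of \cite{FMP17}, but replace these three
stages. Instead of approximating every solution, we show that a solution is
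exponentially small away from the data once it satisfies a few linear conditions,
namely that its potential has mean zero on certain convex cells. The only step specific
to the discretization is Lemma~\ref{lem:cutoff}. It cuts off the potential in such a way
that the jump across the boundary remains a boundary element function, so the result can
be used directly as a test function and no estimate of the normal derivative is needed.

This lemma and its use for the BEM inverse are our contribution; the surrounding
mechanism is known for differential operators. Exponential decay under vanishing local
averages underlies the work of M{\aa}lqvist and Peterseim \cite{MP14}, and the
contraction step is Widman's hole-filling \cite{Wid71}. Ma \cite{Ma26} improved the
exponent $1/(d+1)$ to $1/d$ for a large class of differential equations and their finite
element discretizations. Closest to our argument is the paper of Hauck, Ma, and
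Peterseim \cite{HMP26} on exact solutions of $\operatorname{div}(A\nabla u)=0$. It uses
the same cubical layers with vanishing cell means, and it reaches the exponent $1/(d-1)$
by comparing Gram determinants, following Li and Wang \cite{LW00}. (It credits an
earlier proof of that exponent to K.~Jin.) Lemma~\ref{lem:cutoff} itself is an elementary
relative of super-approximation \cite{NS74} and of the discrete cut-off operators for
finite elements in \cite{AFM20}.

Section~\ref{sec:main} fixes the setting and states the result. The proof occupies
Sections~\ref{sec:potential} and~\ref{sec:matrix}, first for functions and then for
matrices. Section~\ref{sec:rate} improves the exponent to $1/(d-1)$ and is not needed
for the theorem of \cite{FMP17}.

\medskip

We write $\lesssim$ for an inequality up to a constant that depends only on the domain
$\Omega$, the dimension $d$, the degree $p$, the shape regularity and quasiuniformity of
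the mesh, and the stability constant of the basis in \eqref{eq:basis}. We call such
constants \emph{generic}, and we write $\simeq$ for a two-sided bound. Statement numbers
in \cite{FMP17} refer to the arXiv version.

\section{Main Result}\label{sec:main}

\subsection{Notation and setting}\label{sec:setting}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain whose boundary
$\Gamma$ is connected and polygonal or polyhedral. With the fundamental solution $G$ of
$-\Delta$ and the outer normal $n$, the double-layer potential and the hyper-singular
operator are
\[
\widetilde K\phi(x):=\int_\Gamma\partial_{n(y)}G(x-y)\,\phi(y)\,ds_y
\quad(x\notin\Gamma),\qquad W\phi:=-\partial_n\widetilde K\phi .
\]
The operator $W:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$ is bounded and symmetric, and
(see \cite[Ch.~6]{Ste08})
\begin{equation}\label{eq:coercive}
\norm{\phi}_{L^2(\Gamma)}^2\lesssim\skp{W\phi,\phi}\qquad\text{if }\skp{\phi,1}=0 .
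\end{equation}

Let $\T_h$ be a regular, shape regular, quasiuniform mesh of $\Gamma$ by segments or
triangles of maximal diameter $h$. Let $S_h:=S^{p,1}(\T_h)$ be the space of continuous
piecewise polynomials of degree $p\ge1$. Its dimension is $N\simeq h^{1-d}$. Since
$\Gamma$ lies in finitely many hyperplanes and each element has measure
$\simeq h^{d-1}$,
\begin{equation}\label{eq:count}
\text{a set of diameter $t$ contains $\lesssim(t/h)^{d-1}$ elements.}
\end{equation}

Let $\psi_1,\dots,\psi_N$ be a basis of $S_h$ and $\Phi\bx:=\sum_jx_j\psi_j$. A
\emph{cluster} is a nonempty subset $\tau$ of $\I:=\{1,\dots,N\}$, and
$\Gamma_\tau:=\bigcup_{j\in\tau}\supp\psi_j$ is a union of closed elements. We assume
that the basis is \emph{locally stable}:
\begin{equation}\label{eq:basis}
h^{d-1}\norm{\bx|_\tau}_2^2\lesssim\norm{\Phi\bx}_{L^2(\Gamma_\tau)}^2
\qquad\text{for all $\bx\in\R^N$ and all clusters $\tau$.}
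\end{equation}

\begin{remark}
The usual nodal and hierarchical bases satisfy \eqref{eq:basis}, by equivalence of norms
on the reference element. The setting of \cite{FMP17} lists only the global equivalence
$h^{d-1}\norm{\bx}_2^2\simeq\norm{\Phi\bx}^2_{L^2(\Gamma)}$. However, the proof of
\cite[Thm.~4.1]{FMP17} also uses $L^2$-stable interpolation by dual functionals supported
in $\supp\psi_j$, which implies \eqref{eq:basis}. So we cover every basis covered there.
Remark~\ref{rem:basis} shows that the global equivalence alone would not be enough for
either theorem.
\end{remark}

The Galerkin discretization of $W\phi=f$, with a Lagrange multiplier for the constraint
$\skp{\phi,1}=0$, has the matrix
\[
\WW:=\begin{pmatrix}\bW&\bB\\ \bB^T&0\end{pmatrix},\qquad
\bW_{jk}:=\skp{W\psi_k,\psi_j},\qquad \bB_j:=\skp{\psi_j,1}.
\]
It is symmetric, and it is invertible by \eqref{eq:coercive} and $\bB\neq0$. We denote
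the leading $N\times N$ block of $\WW^{-1}$ by $\bV$.

\subsection{Blockwise low-rank approximation of the inverse}

\begin{definition}[admissibility]
A \emph{bounding box} of a cluster $\tau$ is a cube $B_\tau\supset\Gamma_\tau$. Given
$\eta>0$, a pair of clusters $(\tau,\sigma)$ is \emph{$\eta$-admissible} if it has
bounding boxes with
\[
\min\{\diam B_\tau,\diam B_\sigma\}\le\eta\,\dist(B_\tau,B_\sigma).
\]
\end{definition}

\begin{definition}[cluster tree, far field, blockwise rank]
A \emph{cluster tree} $\mathbb T_\I$ is a binary tree of clusters with root $\I$ in which
each cluster that is not a leaf is the disjoint union of its two sons. Its \emph{depth}
is the largest distance of a cluster from the root. A partition $P$ of $\I\times\I$ is
\emph{based on} $\mathbb T_\I$ if its blocks have the form $\tau\times\sigma$ with
$\tau,\sigma\in\mathbb T_\I$. The $\eta$-admissible pairs $(\tau,\sigma)$ of $P$ form
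the \emph{far field} $\Pfar$. The \emph{sparsity constant} $C_{\rm sp}$ is the largest
number of pairs in $\Pfar$ with a common first cluster or with a common second cluster.
A matrix has \emph{blockwise rank $r$} if each of its far field blocks has rank at most
$r$.
\end{definition}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $\eta>0$ and let $P$ be a partition
based on a cluster tree $\mathbb T_\I$. For every integer $r\ge1$ there is a matrix
$\bV_\HH$ of blockwise rank $r$ with
\[
\norm{\bV-\bV_\HH}_2\le C_{\rm apx}\,C_{\rm sp}\depth(\mathbb T_\I)\,N\,e^{-br^{1/d}} .
\]
The constant $C_{\rm apx}$ is generic, and $b>0$ depends in addition on $\eta$.
\end{theorem}

The bound of \cite[Thm.~2.6]{FMP17} has the factor $N^{(2d-1)/(2d-2)}e^{-br^{1/(d+1)}}$
in place of $Ne^{-br^{1/d}}$, and it therefore follows from Theorem~\ref{thm:main}.
Appending the exact last row and column to $\bV_\HH$ gives an approximation of all of
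$\WW^{-1}$ with the same error.

\section{Decay of the potential}\label{sec:potential}

The following theorem says that a Galerkin solution with data in $B_\sigma$ is
exponentially small on $\Gamma_\tau$ if it satisfies a moderate number of linear
conditions.

\begin{theorem}\label{thm:decay}
Let $\tau,\sigma$ be clusters with bounding boxes satisfying
$\diam B_\tau\le\eta\dist(B_\tau,B_\sigma)$, and let
\[
Z:=\{\phi\in S_h:\ \skp{W\phi,\psi}=0\text{ for all $\psi\in S_h$ that vanish on }
B_\sigma\cap\Gamma\}.
\]
For every integer $k\ge1$ there is a subspace $Z_*$ of $Z$, of codimension at most
$C_{\rm dim}k^d$ in $Z$, such that
\[
\norm{\phi}_{L^2(\Gamma_\tau)}^2\lesssim\theta^k\skp{W\phi,\phi}
\qquad\text{for all }\phi\in Z_* .
\]
The constant $\theta\in(0,1)$ is generic, and $C_{\rm dim}$ depends in addition on
$\eta$.
\end{theorem}

The proof closes this section. We first recall two textbook facts and prove two lemmas.
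Gradients are taken on each side of $\Gamma$ separately. For open $D\subset\R^d$ we
write $\norm{\cdot}_D$ for the norm of $L^2(D\setminus\Gamma)$, and $[v]$ denotes the
exterior trace of $v$ minus its interior trace.

The first fact is Green's formula. For $\phi\in H^{1/2}(\Gamma)$, the potential
$u=\widetilde K\phi$ lies in $H^1(D\setminus\Gamma)$ for bounded $D$ and is harmonic off
$\Gamma$. It has the jump $[u]=\phi$, its normal derivative is $-W\phi$ from both sides,
and $|u|+|x||\nabla u|=O(|x|^{1-d})$ at infinity \cite[Ch.~6]{Ste08}. Hence
\begin{equation}\label{eq:green}
\int_{\R^d\setminus\Gamma}\nabla u\cdot\nabla v\,dx=\skp{W\phi,[v]},
\qquad \norm{\nabla u}_{\R^d}^2=\skp{W\phi,\phi},
\end{equation}
for every $v\in H^1(\R^d\setminus\Gamma)$ with bounded support.

The second fact is the trace inequality
$t\norm{v}_{L^2(\partial D)}^2\le C(D,t_0)(\norm{v}_D^2+t^2\norm{\nabla v}_D^2)$, valid
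for bounded Lipschitz domains $D$, $v\in H^1(D)$, and $0<t\le t_0$
\cite[Thm.~1.5.1.10]{Gri85}. Let $X\subset\Gamma$ be a union of elements and
$X^t:=\{x\in\R^d:\dist(x,X)<t\}$. Applying the inequality on both sides of $\Gamma$ to
$v=(1-\dist(\cdot,X)/t)_+\,u$ gives
\begin{equation}\label{eq:trace}
t\norm{\phi}_{L^2(X)}^2\lesssim\norm{u}_{X^t}^2+t^2\norm{\nabla u}_{X^t}^2,
\qquad 0<t\le\diam\Omega .
\end{equation}

The linear conditions in Theorem~\ref{thm:decay} serve to make a Poincar\'e inequality
available.

\begin{lemma}\label{lem:poincare}
Let the open set $D$ be, up to a null set, a union of $M$ disjoint open cubes of side
length $t$. There is a subspace of $S_h$ of codimension $\lesssim M$ on which
$u=\widetilde K\phi$ satisfies $\norm{u}_D\le t\norm{\nabla u}_D$.
\end{lemma}

\begin{proof}
The finitely many hyperplanes that contain the faces of $\Gamma$ cut each cube into
$\lesssim1$ open convex cells, none of which meets $\Gamma$. Require $u$ to have mean
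zero on every cell. These are $\lesssim M$ linear conditions on $\phi$. A function of
mean zero on a bounded convex domain $\omega$ satisfies
$\norm{u}_\omega\le\pi^{-1}\diam(\omega)\norm{\nabla u}_\omega$ \cite{PW60,Beb03}. Here
$\diam\omega\le\sqrt d\,t<\pi t$, and it remains to square and sum over the cells.
\end{proof}

The product of $u$ and a cut-off function does not in general have its jump in $S_h$.
We repair this by an explicit correction near $\Gamma$.

\begin{lemma}\label{lem:cutoff}
In any Cartesian coordinates, let $Q=(-a,a)^d$, $Q'=(-a-H,a+H)^d$, and
$A=Q'\setminus\overline Q$, where $a>0$ and $H\ge12h$. Let $\phi\in S_h$ and
$u=\widetilde K\phi$. There is a function $v\in H^1(\R^d\setminus\Gamma)$ with
\[
v=u\text{ in }Q,\qquad \supp v\subset Q',\qquad [v]\in S_h,\qquad
\norm{\nabla v}_A\lesssim\norm{\nabla u}_A+H^{-1}\norm{u}_A .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: extension of the nodal basis.}
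Let $(\ell_z)$ be the Lagrange basis of $S_h$, indexed by its nodes $z$, so that
$\phi=\sum_z\phi(z)\ell_z$. Let $U_z$ be the open ball of radius $2h$ about $z$. By
\eqref{eq:count}, each point of $\R^d$ lies in $\lesssim1$ of these balls.

The function $\ell_z$ is supported within distance $h$ of $z$ and satisfies
$|\ell_z|\lesssim1$. Its Lipschitz constant is $\lesssim h^{-1}$, because the intrinsic
and the Euclidean distance on $\Gamma$ are equivalent. This bound persists if we extend
$\ell_z$ by zero to $\Gamma\cup(\R^d\setminus U_z)$. A real Lipschitz function on a
subset of $\R^d$ extends to $\R^d$ with the same constant \cite{McS34}. We thus obtain
functions $L_z$ on $\R^d$ with
\[
L_z|_\Gamma=\ell_z,\qquad L_z=0\text{ outside }U_z,\qquad |L_z|+h|\nabla L_z|\lesssim1 .
\]

\emph{Step 2: definition of $v$.}
Let $\chi(x)$ equal $1$ for $|x|_\infty\le a+H/3$, equal $0$ for
$|x|_\infty\ge a+2H/3$, and be affine in $|x|_\infty$ in between. Set
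\[
v:=\chi u+\mathbf 1_\Omega\,w,\qquad
w:=\sum_z\phi(z)\,\bigl(\chi-\chi(z)\bigr)L_z .
\]
Then
\[
[v]=\chi\phi-w|_\Gamma=\sum_z\chi(z)\phi(z)\ell_z\in S_h .
\]
A node $z$ contributes to $w$ only if $\chi$ is not constant on $U_z$. In that case
$U_z$ contains a point where $0<\chi<1$, and $\diam U_z=4h\le H/3$ gives
$\overline{U_z}\subset A$. Hence $v=u$ in $Q$ and $\supp v\subset Q'$.

\emph{Step 3: the estimate.}
Since $|\nabla\chi|\le3/H$, the term $\chi u$ obeys the asserted bound. On $U_z$ we have
$|\chi-\chi(z)|\le6h/H$, and therefore $|\nabla((\chi-\chi(z))L_z)|\lesssim H^{-1}$.
Choose an element $T$ with $z\in\overline T$, so that $T^h\subset U_z$. Equivalence of
norms on the reference element and \eqref{eq:trace} with $t=h$ give
\[
h^d|\phi(z)|^2\lesssim h\norm{\phi}_{L^2(T)}^2
\lesssim\norm{u}_{U_z}^2+h^2\norm{\nabla u}_{U_z}^2 .
\]
Using the bounded overlap of the balls twice, we get
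\[
\norm{\nabla w}_A^2\lesssim H^{-2}\sum_{z:\,U_z\subset A}h^d|\phi(z)|^2
\lesssim H^{-2}\norm{u}_A^2+\norm{\nabla u}_A^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Choose coordinates in which $\overline{B_\tau}=[-R/2,R/2]^d$, and put
\[
\kappa:=2\lceil\eta\rceil,\qquad \rho:=R/\kappa,\qquad H:=\rho/k .
\]

\emph{Case 1: $H<12h$.} By \eqref{eq:count}, $\Gamma_\tau$ consists of
$\lesssim(R/h)^{d-1}\lesssim(\kappa k)^{d-1}$ elements. So
$Z_*:=\{\phi\in Z:\phi=0\text{ on }\Gamma_\tau\}$ has codimension
$\lesssim(\kappa k)^{d-1}$, and the estimate is trivial.

\emph{Case 2: $H\ge12h$.} For $j=0,\dots,k$, and always with $u=\widetilde K\phi$, let
\[
Q_j:=\{x:\ |x|_\infty<R/2+\rho+jH\},\qquad E_j(\phi):=\norm{\nabla u}_{Q_j}^2 .
\]
Every point of $Q_k$ has distance less than $2\sqrt d\,\rho$ from $B_\tau$, and
\[
2\sqrt d\,\rho\le\eta^{-1}\diam B_\tau\le\dist(B_\tau,B_\sigma)\le\diam\Omega ,
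\]
where the last inequality holds because both boxes meet $\Gamma$. Thus
$Q_k\cap B_\sigma=\emptyset$ and $\rho\le\diam\Omega$.

The cube $Q_0$ consists of $(\kappa+2)^d$ cubes of side length $\rho$. The cube $Q_j$
has side length $((\kappa+2)k+2j)H$, so the layer
$A_j:=Q_j\setminus\overline{Q_{j-1}}$ consists of at most $2d((\kappa+4)k)^{d-1}$ cubes
of side length $H$. Lemma~\ref{lem:poincare} therefore provides a positive integer
$m\lesssim\kappa^dk^{d-1}$ and subspaces $Z_0,\dots,Z_k$ of $Z$, each of codimension at
most $m$, such that
\[
\norm{u}_{Q_0}\le\rho\norm{\nabla u}_{Q_0}\quad\text{on }Z_0,\qquad
\norm{u}_{A_j}\le H\norm{\nabla u}_{A_j}\quad\text{on }Z_j\quad(j\ge1).
\]
The first of these bounds and \eqref{eq:trace}, with $X=\Gamma_\tau$ and $t=\rho$, give
\begin{equation}\label{eq:start}
\norm{\phi}_{L^2(\Gamma_\tau)}^2\lesssim\rho E_0(\phi)\lesssim E_0(\phi)
\qquad\text{for }\phi\in Z_0 .
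\end{equation}
Now let $j\ge1$ and $\phi\in Z_j$, and take $v$ from Lemma~\ref{lem:cutoff} with
$Q=Q_{j-1}$ and $Q'=Q_j$. Then $\norm{\nabla v}_{A_j}\le C_0\norm{\nabla u}_{A_j}$ with
a generic constant $C_0$. The jump $[v]$ lies in $S_h$ and vanishes on
$B_\sigma\cap\Gamma$, so $\skp{W\phi,[v]}=0$. By \eqref{eq:green},
\[
E_{j-1}(\phi)=-\int_{A_j\setminus\Gamma}\nabla u\cdot\nabla v\,dx
\le C_0\norm{\nabla u}_{A_j}^2=C_0\bigl(E_j(\phi)-E_{j-1}(\phi)\bigr).
\]
With $\theta:=C_0/(1+C_0)$, this reads
\begin{equation}\label{eq:layer}
E_{j-1}(\phi)\le\theta E_j(\phi)\qquad\text{for }\phi\in Z_j .
\end{equation}
The space $Z_*:=Z_0\cap\dots\cap Z_k$ has codimension at most
$(k+1)m\lesssim\kappa^dk^d$. For $\phi\in Z_*$, the estimates \eqref{eq:start},
\eqref{eq:layer}, and \eqref{eq:green} yield
$\norm{\phi}_{L^2(\Gamma_\tau)}^2\lesssim\theta^kE_k(\phi)\le\theta^k\skp{W\phi,\phi}$.
\end{proof}

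\section{$\HH$-matrix approximation}\label{sec:matrix}

A matrix that is small on a subspace of codimension $r$ is close to a matrix of rank at
most $r$. This turns Theorem~\ref{thm:decay} into an estimate for a single block.

\begin{theorem}\label{thm:block}
For every $\eta$-admissible pair $(\tau,\sigma)$ and every integer $r\ge1$ there is a
matrix $\bM_{\tau\sigma}$ of rank at most $r$ with
\[
\norm{\bV|_{\tau\times\sigma}-\bM_{\tau\sigma}}_2\le C_{\rm apx}Ne^{-br^{1/d}} .
\]
The constant $C_{\rm apx}$ is generic, and $b>0$ depends in addition on $\eta$.
\end{theorem}

\begin{proof}
As $\bV$ is symmetric, we may assume $\diam B_\tau\le\eta\dist(B_\tau,B_\sigma)$. Given
$\bff\in\R^\sigma$, extended by zero to $\R^N$, let $(\bx,\lambda)$ solve
\[
\bW\bx+\lambda\bB=\bff,\qquad\bB^T\bx=0,
\]
and put $\phi:=\Phi\bx$. Then $\bx|_\tau=\bV|_{\tau\times\sigma}\bff$. From
\eqref{eq:basis} for the cluster $\I$ and from \eqref{eq:coercive} we get
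$N^{-1}\norm{\bx}_2^2\lesssim\skp{W\phi,\phi}=\bx^T\bff$, and hence
\begin{equation}\label{eq:stability}
\norm{\bx}_2\lesssim N\norm{\bff}_2,\qquad \skp{W\phi,\phi}\lesssim N\norm{\bff}_2^2 .
\end{equation}

If $\lambda=0$, then $\phi\in Z$. Indeed, if $\psi=\Phi\by$ vanishes on
$B_\sigma\cap\Gamma$, then $\by|_\sigma=0$ by \eqref{eq:basis}, so that
$\skp{W\phi,\psi}=\by^T\bff=0$. Since $\lambda$ and $\phi$ depend linearly on $\bff$,
the conditions $\lambda=0$ and $\phi\in Z_*$ define, for each $k\ge1$, a subspace
$F\subset\R^\sigma$ of codimension at most $C_1k^d$, where $C_1:=1+C_{\rm dim}$. For
$\bff\in F$, we combine \eqref{eq:basis}, Theorem~\ref{thm:decay}, and
\eqref{eq:stability} to obtain
\[
\norm{\bV|_{\tau\times\sigma}\bff}_2^2\lesssim N\norm{\phi}_{L^2(\Gamma_\tau)}^2
\lesssim N^2\theta^k\norm{\bff}_2^2 .
\]
Let $\Pi$ be the orthogonal projection of $\R^\sigma$ onto $F^\perp$. The matrix
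$\bM_{\tau\sigma}:=\bV|_{\tau\times\sigma}\Pi$ has rank at most $C_1k^d$, and
\[
\norm{\bV|_{\tau\times\sigma}-\bM_{\tau\sigma}}_2\lesssim N\theta^{k/2}.
\]
By \eqref{eq:stability}, the same holds for $k=0$ with $\bM_{\tau\sigma}:=0$. Take
$k:=\lfloor(r/C_1)^{1/d}\rfloor$ and $b:=\frac12|\ln\theta|\,C_1^{-1/d}$. Then the rank
is at most $r$, and $\theta^{k/2}\le\theta^{-1/2}e^{-br^{1/d}}$.
\end{proof}

What remains is the standard summation over the blocks.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bV_\HH$ equal $\bM_{\tau\sigma}$ on each far field block and $\bV$ elsewhere, and
let $\varepsilon:=C_{\rm apx}Ne^{-br^{1/d}}$. The root $\I$ occurs in no admissible
pair, since its bounding boxes contain $\Gamma$. Every index lies in at most
$\depth(\mathbb T_\I)$ other clusters of the tree. Therefore
$\sum_{(\tau,\sigma)\in\Pfar}\norm{\by|_\tau}_2^2
\le C_{\rm sp}\depth(\mathbb T_\I)\norm{\by}_2^2$, and likewise for the second clusters.
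By the Cauchy--Schwarz inequality, all $\bx,\by\in\R^N$ satisfy
\[
|\by^T(\bV-\bV_\HH)\bx|
\le\varepsilon\sum_{(\tau,\sigma)\in\Pfar}\norm{\by|_\tau}_2\norm{\bx|_\sigma}_2
\le\varepsilon\,C_{\rm sp}\depth(\mathbb T_\I)\norm{\by}_2\norm{\bx}_2 .\qedhere
\]
\end{proof}

\begin{remark}[global stability of the basis is not enough]\label{rem:basis}
Let $p=1$ and $h\to0$. Take pairwise admissible clusters $\tau,\sigma,\nu$ of
$s\simeq N$ hat functions each. For $i=1,\dots,s$, subtract the $i$-th functions of
$\tau$ and of $\sigma$ from the $i$-th function of $\nu$. The new basis still satisfies
$h^{d-1}\norm{\bx}_2^2\simeq\norm{\Phi\bx}_{L^2(\Gamma)}^2$, and $(\tau,\sigma)$ is
still admissible. In terms of the old matrix $\bV$, the new $\tau\times\sigma$ block is
\[
\bV|_{\tau\times\sigma}+\bV|_{\tau\times\nu}+\bV|_{\nu\times\sigma}+\bV|_{\nu\times\nu}.
\]
By Theorem~\ref{thm:block}, each of the first three terms is within $o(1)$ of a matrix
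of rank at most $s/8$. All but one of the eigenvalues of $\bV$ are at least
$\norm{\bW}_2^{-1}\gtrsim h^{2-d}\gtrsim1$, and by interlacing the same is true of the
fourth term. So the new block has distance $\gtrsim1$ from the matrices of rank at most
$s/2$, whereas the bounds in Theorem~\ref{thm:main} and \cite[Thm.~2.6]{FMP17} tend to
zero for $r=\lfloor s/2\rfloor$.
\end{remark}

\section{Improved rate}\label{sec:rate}

In Section~\ref{sec:potential} we imposed the conditions of all $k$ layers at once. The
determinant argument of \cite[Sec.~2.1]{HMP26}, which goes back to \cite{LW00}, saves
this factor $k$. For $d=3$ it gives the rate $\exp(-br^{1/2})$, which was observed
numerically for the stabilized Galerkin matrix in \cite[Sec.~7]{FMP17}.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:main}, its conclusion holds with
$r^{1/(d-1)}$ in place of $r^{1/d}$, for constants $C_{\rm apx}$ and $b$ with the same
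dependencies.
\end{theorem}

\begin{proof}
It suffices to prove Theorem~\ref{thm:decay} with codimension $C_{\rm dim}k^{d-1}$ and
with $\theta^{1/2}$ in place of $\theta$. Section~\ref{sec:matrix} then applies with
$k=\lfloor(r/C_1)^{1/(d-1)}\rfloor$. Case~1 already gives this codimension, so consider
Case~2.

Suppose that the quadratic form $E_0-\theta^{k/2}E_k$ is positive definite on a subspace
$Y\subset Z$ of dimension $2m$. Then the forms $E_0\le E_1\le\dots\le E_k$ are positive
definite on $Y$, and their matrices $\bG_j$ in a fixed basis of $Y$ satisfy
\[
\det\bG_0>\theta^{km}\det\bG_k .
\]
On the other hand, \eqref{eq:layer} holds on $Y\cap Z_j$, which has dimension at least
$m$. By the min-max principle, the eigenvalues of $\bG_j^{-1}\bG_{j-1}$ lie in $(0,1]$,
and at least $m$ of them are at most $\theta$. Hence
$\det\bG_{j-1}\le\theta^m\det\bG_j$ for $j=1,\dots,k$, which is a contradiction.

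The form $E_0-\theta^{k/2}E_k$ thus has fewer than $2m$ positive eigenvalues on $Z$, so
it is nonpositive on a subspace of codimension less than $2m$. Let $Z_*$ be the
intersection of that subspace with $Z_0$. Its codimension is less than
$3m\lesssim\kappa^dk^{d-1}$, and \eqref{eq:start} and \eqref{eq:green} give
$\norm{\phi}_{L^2(\Gamma_\tau)}^2\lesssim\theta^{k/2}\skp{W\phi,\phi}$ for
$\phi\in Z_*$.
\end{proof}

\end{document}
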